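# Theoretical Limits of Shrinking Length-Scales in Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

A common safeguard against an over-confident Gaussian process is to shorten its length-scales during the search and never let them grow back. We determine what such rules can achieve. However they use the data, they trade regret on smooth objectives against regret on rough ones no better than a length-scale fixed in advance. For example, a rule with regret $\tilde O(\sqrt T)$ on smooth functions has linear regret on a smooth function plus one Gaussian peak of volume $T^{-0.01}$. Expected improvement that starts from a short length-scale and *lengthens* it has regret $\tilde O(\sqrt T)$ and $\tilde O(T^{0.51})$ on these two problems. No algorithm has a better trade-off between the exponents.

## 1 Introduction

Bayesian optimisation with fitted length-scales can settle on a broad local optimum and overlook a narrow global one [5]. Building on [2], Wang and de Freitas [1] lower an upper bound on the length-scales whenever the posterior variance stays small. They prove a regret bound in terms of a fixed floor on the length-scales, and illustrate the rule on a trap made of one wide and one narrow Gaussian peak. Berkenkamp et al. [3] remove the floor by shrinking on a schedule. These methods are *ratchets*: the model becomes rougher and stays that way.

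How well can a ratchet adapt, if it may choose when and how far to shrink in the best possible way? Ziomek et al. [4] argue that never returning to long length-scales is wasteful, and give a better upper bound for a method that does return. Wang [6] analyses maximum likelihood estimates when the objective is drawn from the prior. We know of no lower bound for ratchets, and a comparison of upper bounds leaves open whether a better trigger would close the gap.

We prove that no trigger does. The optimal trade-off for ratchets is that of a frozen length-scale. The lower bound covers squared exponential and Matérn kernels, one length-scale per coordinate, and arbitrary use of the data. We then show that expected improvement attains the optimal trade-off among all algorithms once the direction is reversed. As a by-product, the regret for an unknown squared exponential length-scale $\theta$ improves from the $\tilde O(\theta^{-2d}\sqrt T)$ of [4] to $\tilde O(\theta^{-d}\sqrt T)$, with more logarithmic factors.

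The trade-off for unrestricted algorithms on Hölder classes is due to Locatelli and Carpentier [7] and Hadiji [8], with extensions to higher smoothness and kernels in [9, 10]. The idea of moving from fine models to coarse ones is Hadiji's. Our contribution is the strictly worse trade-off for ratchets, and the proof that expected improvement realises both curves.

## 2 Bayesian optimisation

We maximise a continuous function $f$ on $\mathcal X=[0,1]^d$ with $|f|\le1$. Round $t$ returns $y_t=f(x_t)+\epsilon_t$, with independent standard normal noise. The upper bounds need only conditionally $1$-sub-Gaussian noise. The budget $T$ is known, and a *strategy* specifies an algorithm for each $T$. We write $\ell=\log T$ and denote coordinates by $x^{(i)}$.

### 2.1 Expected improvement with Gaussian processes

With $r^2=\sum_i (x^{(i)}-x'^{(i)})^2/(\theta^{(i)})^2$, the two kernels are
$$k^\theta_{\rm SE}=e^{-r^2/2},\qquad k^\theta_{\rm Mat}=(1+\sqrt5r+\tfrac53r^2)e^{-\sqrt5r}.$$
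A scalar $\theta$ means equal length-scales. We write $\|\cdot\|_\theta$ for the norm of the reproducing kernel Hilbert space (RKHS), and $N(\theta)=\prod_i1/\theta^{(i)}$ for the number of length-scale cells in $\mathcal X$. Our class $\mathcal S$ of smooth functions is the unit ball of the RKHS of $k^1_{\rm SE}$.

In round $t$, the algorithm chooses length-scales $\theta_t$ and a scale $\nu_t>0$ from the history. Using $k^{\theta_t}$, it forms
$$\mu_{t-1}(x)=\mathbf k(x)^{\mathsf T}(K+I)^{-1}\mathbf y,\qquad \sigma^2_{t-1}(x)=1-\mathbf k(x)^{\mathsf T}(K+I)^{-1}\mathbf k(x).$$
It then queries any maximiser of the rescaled expected improvement (EI) of [1],
$$\nu_t\sigma_{t-1}(x)\,\tau\!\left(\frac{\mu_{t-1}(x)-\mu^+}{\nu_t\sigma_{t-1}(x)}\right),\qquad \mu^+=\max_{\mathcal X}\mu_{t-1}.$$
Here $\tau(z)=z\Phi(z)+\phi(z)$, with $\Phi$ and $\phi$ the standard normal distribution and density. We put $\rho_t=\sigma_{t-1}(x_t)$. An algorithm may also *restart* up to $O(\ell)$ times, which means dropping earlier data from the posterior.

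### 2.2 Ratchets

**Definition 1.** An EI strategy with either kernel is a *ratchet* if there are constants $A,\delta_0>0$ such that, for large $T$:

- **(R1)** $N(\theta_s)\le N(\theta_t)$ and $\nu_s\le A\nu_t$ whenever $s\le T/2<t$.
- **(R2)** $\theta_t\le1$ coordinatewise, and $N(\theta_t)\le T^{1-\delta_0}$.
- **(R3)** For each $f\in\mathcal S$, with probability at least $0.9$, we have $|\mu_{t-1}(x)-f(x)|\le A\nu_t\sigma_{t-1}(x)$ for all $t$ and $x$.

Condition (R1) holds for every rule whose length-scales never increase and whose $\nu_t$ never decreases. Condition (R2) lets the floor fall almost to one cell per evaluation, where the usual regret bounds become vacuous. Condition (R3) asks for valid confidence intervals on smooth functions only.

The rule of [1] permits any estimate in a box $\theta^L\le\theta_t\le\theta^U$. After five consecutive queries with variance below a fixed threshold, it caps each entry of $\theta^U$ at a fixed fraction of the largest one, without going below $\theta^L$. Its estimates need not be monotone, but it sinks to its floor, a tendency noted in [3].

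**Proposition 1.** *Run the rule of [1] with $\theta^U\le1$ and a scalar floor satisfying $N(\theta^L)\le T^{1-\delta_0}$. Let $\nu_t^2=\Theta(N(\theta_t)+\gamma^{\theta_t}_{t-1}+\ell)$ be the usual squared confidence width, with $\gamma$ as in Section 3.2. Then the rule is a ratchet for every estimator.*

### 2.3 An algorithm that runs the other way

Algorithm 1 uses short length-scales early and briefly, and records the reward level they reach. It lengthens the length-scale for as long as that level is maintained. The test in step 3 is of the kind used in regret balancing [11].

> **Algorithm 1: EI with lengthening.**
>
> **Input:** $T$ and $m\in[\frac12,1)$. Put $\Lambda=\ell^{5d}$, $J=\lfloor (m/d)\log_2T\rfloor$ and $a_j=2^{jd}T^{-m}$.
>
> 1. Set $j=J$ and $b=-\infty$.
> 2. Start a block: restart EI with kernel $k_{\rm SE}$, $\theta=2^{-j}$ and $\nu=\ell^{3d}$. After each query, let $n$ be the length of the block and $Y$ the sum of its observations, and check steps 3 and 4.
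> 3. If $j<J$ and $Y<nb-2\Lambda(T^m+na_j)$, the block *fails*. Set $j\leftarrow j+1$ and go to step 2.
> 4. If no block has failed so far, $j>1$ and $n\ge T^m/a_j$, set $b\leftarrow\max\{b,\,Y/n-\Lambda a_j\}$ and $j\leftarrow j-1$, and go to step 2.
>
> Stop after $T$ queries in total.

There are at most $2J$ blocks, so the algorithm restarts no more often than a ratchet may.

## 3 Theoretical analysis

The results involve regret, information gain and two classes of rough functions. We introduce these first.

### 3.1 Background: Regret

Let $f^*=\max f$, $r_t=f^*-f(x_t)$ and $R_n(f)=\sum_{t\le n}r_t$. A strategy *has exponent $m$* if
$$\sup_{f\in\mathcal S}\mathbb E R_T(f)\le T^{m+o(1)}.$$
Thus $m$ measures what the user is willing to pay when the smooth model was right all along.

### 3.2 Background: Information gain

Let $\gamma_t^\theta(W)$ be the supremum of $\frac12\log\det(I+K)$ over $t$ points of $W$, and let $\gamma_t^\theta=\gamma_t^\theta(\mathcal X)$. It is increasing and subadditive in $W$. We use three published facts.

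- **(F1)** [15] For a fixed kernel, $\log\det(I+K)=\sum_t\log(1+\rho_t^2)$. For $k_{\rm SE}^1$ and a unit cube, $\gamma_T=O(\ell^{d+1})$.
- **(F2)** [5, Lemma 4] If $\theta'\le\theta$, then $\|g\|^2_{\theta'}\le\frac{N(\theta')}{N(\theta)}\|g\|^2_\theta$.
- **(F3)** [16, Chapter 3] Fix $\theta$ and $W$, and let the queries be chosen adaptively. With probability at least $1-T^{-4}$, for all $t$ and all $g$ in the RKHS,
$$\Big(\sum g(x_s)\epsilon_s\Big)^2\le\Big(\|g\|_\theta^2+\sum g(x_s)^2\Big)\big(2\gamma^\theta_t(W)+8\ell\big),$$
where both sums run over $s\le t$ with $x_s\in W$.

### 3.3 Background: Rough functions

Following the example in [1], a *trap of volume $h^d$* is a function
$$g+\Delta k^h_{\rm SE}(\cdot,z),\qquad g\in\tfrac12\mathcal S,\quad 0\le\Delta\le\tfrac12,\quad h\le1,\quad z\in\mathcal X.$$
We also use the Hölder class $\mathcal C^\alpha$, the restriction to $\mathcal X$ of the unit ball of $C^\alpha(\mathbb R^d)$, for any $\alpha>0$.

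One quantity covers both classes. Let $\psi_\theta$ be the density of $\mathcal N(0,\theta^2I/2)$, and put
$$E_\theta(f)=\inf\Big\{\sup_{\mathcal X}|f-\psi_\theta*\varphi|:\ \|\varphi\|_\infty\le B\Big\}.$$
The constant $B=B(d)$ is fixed in Lemma 3. That lemma gives $E_\theta=0$ for traps with $h\ge2\theta$, and $E_\theta=O(\theta^\alpha)$ on $\mathcal C^\alpha$.

### 3.4 Main result

A ratchet with exponent $m$ can miss a peak of volume below $T^{1-2m}$ even when the peak has constant height.

**Theorem 1.** *Fix $m\in[\frac12,1)$, $\delta>0$ and a ratchet with exponent $m$. There is an integer $D$ such that the following holds for every sufficiently small $c>0$. Let*
$$f_0(x)=-c\,(x^{(1)})^De^{-|x|^2/2}.$$
*For all large $T$, all $\Delta\in[T^{m-1},\frac12]$ and all $h>0$ with $h^d\le T^{1-2m-\delta}$, there is $z\in\mathcal X$ with*
$$\mathbb E R_T\big(f_0+\Delta k_{\rm SE}^h(\cdot,z)\big)\ge\Delta T/40.$$
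*For an arbitrary strategy with exponent $m$, the same conclusion holds under the stronger condition $h^d\le T^{-m-\delta}/\Delta$.*

The last sentence adapts the lower bounds of [7, 8] to $\mathcal S$. The next theorem shows that both conditions are sharp.

**Theorem 2.** *For $T\ge T_0(d)$ and every $f$:*

*(a) Run EI with $k_{\rm SE}$, $\nu=\ell^{3d}$ and a frozen $\theta=2^{-j}$, where $j\ge1$ and $\theta^{-d}\le T$. With probability at least $1-T^{-2}$,*
$$R_n\le\Lambda\big(\sqrt{n\theta^{-d}}+nE_\theta(f)\big)\quad\text{for all }n\le T.$$

*(b) With probability at least $1-1/T$, Algorithm 1 satisfies*
$$R_T\le C_d\,\ell^{5d+1}\inf_{0<\theta\le1/2}\big(T^m+T^{1-m}\theta^{-d}+TE_\theta(f)\big).$$

**Corollary 1.** *Let $2m-1<\beta<m$ and $(2m-1)\alpha<(1-m)d$. Among strategies with exponent $m$, the smallest worst-case expected regret is $T^{e+o(1)}$, with $e$ as follows.*

| Strategies | Traps of volume $T^{-\beta}$ | $\mathcal C^\alpha$ | Attained by |
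|---|---|---|---|
| Ratchets | $1$ | $1-(2m-1)\alpha/d$ | a frozen length-scale |
| All | $1-m+\beta$ | $1-m\alpha/(\alpha+d)$ | Algorithm 1 |

The second row is strictly smaller throughout this range. For smaller $\beta$ or larger $\alpha$, both methods have regret $\tilde O(T^m)$. At $m=\frac12$, a ratchet has regret $T^{1-o(1)}$ on every Hölder class, whereas Algorithm 1 saves a power of $T$ on all of them at once. The peak in Theorem 1 depends on $T$, so there is no conflict with guarantees for a fixed objective [3].

We outline the proof of Theorem 1 for $k_{\rm SE}$ and give the details in the appendix. Up to small factors, EI spends $N(\theta)\nu^2/\Delta^2$ queries on a region that lies $\Delta$ below the optimum. The single number $N(\theta)\nu^2$ therefore controls exploration at every depth.

The function $f_0$ has a flat maximum, so every depth occupies a large region. Regret $T^m$ requires EI to leave depth $T^{m-1}$ before the budget ends. This forces $N(\theta_t)\nu_t^2\le T^{2m-1}$ at some late round, and (R1) carries the bound back to the first half of the search. Depth $\Delta$ then receives only $T^{2m-1}/\Delta^2$ queries, although $T^m/\Delta$ would be affordable. That is too few to find a peak of volume below $T^{1-2m}$.

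Theorem 2 needs confidence widths that do not grow with $\theta^{-d}$. Earlier work reduces the widths by splitting the domain among independent Gaussian processes [12, 13, 14]. We use the weighting argument of Combes and Thomas [17] to show that a single posterior is already local.

## 4 Conclusion

For ratchets, no choice of trigger improves on the worst-case exponents of a frozen length-scale. Optimal adaptation becomes possible when short length-scales are used early and then released. Our statements are asymptotic and their logarithmic factors are large. We have not shown that Algorithm 1 works without restarts, and the lower bound does not cover rules that violate (R2) or (R3).

## A Proofs

Throughout, $T$ is large and constants $C$ do not depend on $T$, $\Delta$ or $h$. We write $X\lesssim Y$ for $X\le C\ell^CY$.

### A.1 Concentration

Fix a kernel, $t<T$ design points and a point $x$. Put
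$$w=(K+I)^{-1}\mathbf k(x),\qquad \pi=\delta_x-\sum_sw_s\delta_{x_s},\qquad H=\int k(\cdot,y)\,\pi(dy).$$
Direct substitution gives $H(x_s)=w_s$ and
$$H(x)=\sigma_t^2(x)=\|H\|^2+|w|^2,\qquad \mu_t(x)-f(x)=-\int f\,d\pi+\sum_sH(x_s)\epsilon_s. \tag{1}$$
Since $g(x)=\langle g,H\rangle+\sum_sw_sg(x_s)$, Cauchy–Schwarz gives
$$\sigma_t^2(x)=\max_{g\ne0}\frac{g(x)^2}{\|g\|^2+\sum_sg(x_s)^2}, \tag{2}$$
with equality at $g=H$. Taking $g=k(\cdot,x)$ shows that $\sigma_t^2(x)\ge1/T$.

**Lemma 1.** *Let $k=k^1_{\rm SE}$ on $\mathbb R^d$ and $\lambda=(6\ell)^{-1/2}$. For every design,*
$$\sum_se^{2\lambda|x_s-x|_\infty}w_s^2\le8d\,\sigma_t^2(x),\qquad \|\psi_1*\pi\|_{L^1}\le C\ell^{d/4}\sigma_t(x).$$

*Proof.* Translate so that $x=0$, and write $\sigma=\sigma_t(0)$. For $|\xi|=\lambda$, put $\pi^\xi(dy)=e^{\xi\cdot y}\pi(dy)$ and $w^\xi_s=e^{\xi\cdot x_s}w_s$. Let $F$ be the Fourier transform of $\pi^\xi$, and let $\omega\sim\mathcal N(0,I)$. Then
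$$\sigma^2-|w^\xi|^2=\int e^{2\xi\cdot y}H(y)\,\pi(dy)=\iint e^{\xi\cdot(y-y')}k(y,y')\,\pi^\xi(dy)\pi^\xi(dy')=e^{\lambda^2/2}\,\mathbb E\big[\cos(\xi\cdot\omega)|F(\omega)|^2\big].$$
The last step uses $e^{\xi\cdot r-|r|^2/2}=e^{\lambda^2/2}\,\mathbb Ee^{i\omega\cdot(r-\xi)}$.

We have $\cos z\ge\frac12-\frac32\mathbf 1\{|z|>1\}$, $\mathbb P(|\xi\cdot\omega|>1)\le2T^{-3}$ and $|F|^2\le2+2T|w^\xi|^2$. Hence
$$\sigma^2-|w^\xi|^2\ge\tfrac12\mathbb E|F|^2-12T^{-3}(1+T|w^\xi|^2).$$
As $\sigma^2\ge1/T$, this gives $\mathbb E|F|^2+|w^\xi|^2\le4\sigma^2$. Summing over the $2d$ vectors $\xi=\pm\lambda e_i$ proves the first claim.

Next, $e^{\xi\cdot z}(\psi_1*\pi)(z)=e^{\lambda^2/4}(\psi_1*\pi^\xi)(z-\xi/2)$, and Plancherel gives $\|\psi_1*\pi^\xi\|_{L^2}^2\le C\,\mathbb E|F|^2$. Summing over the same vectors,
$$\int e^{2\lambda|z|_\infty}(\psi_1*\pi)(z)^2\,dz\le C\sigma^2.$$
Cauchy–Schwarz bounds the $L^1$ norm by $C\lambda^{-d/2}\sigma$. ∎

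In the setting of Theorem 2(a), partition $\mathcal X$ into $\theta^{-d}$ *cells* of side $\theta$. For a cell $Q$, let $Q^+$ be the part of $\mathcal X$ in the concentric cube of $V=(2\lceil\ell^2\rceil+1)^d$ cells. Let $n_t(W)$ count the first $t$ queries that lie in $W$.

**Lemma 2.** *Put $E=E_\theta(f)$ and $\nu=\ell^{3d}$. With probability at least $1-T^{-2}$, for all $t<T$, all cells $Q$ and all $x\in Q$,*
$$|\mu_t(x)-f(x)|\le E+\Big(\frac\nu2+E\sqrt{n_t(Q^+)}\Big)\sigma_t(x).$$

*Proof.* Rescale so that the length-scale is $1$. With the stated probability, (F3) holds for every $Q^+$ and $|\epsilon_s|\le\ell$ for all $s$. We bound the terms of (1).

By Lemma 1, the weights of the points outside $Q^+$ have total absolute value at most $T^{-1}\sigma_t(x)$. Their noise contribution is therefore at most $\sigma_t(x)$. Since $\gamma_T(Q^+)\le CV\ell^{d+1}$, applying (F3) to $H$ bounds the noise from $Q^+$ by $C\ell^{2d}\sigma_t(x)$.

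Write $f=\psi_1*\varphi+e$, with $\|\varphi\|_\infty\le B$ and $\sup|e|$ arbitrarily close to $E\le1$. Lemma 1 gives $|\int\psi_1*\varphi\,d\pi|\le CB\ell^{d/4}\sigma_t(x)$. Finally $|w|\le\sigma_t(x)$, so
$$\Big|\int e\,d\pi\Big|\le\sup|e|\,\Big(1+\big(\sqrt{n_t(Q^+)}+T^{-1}\big)\sigma_t(x)\Big).$$
Adding these bounds proves the claim. ∎

### A.2 Supporting lemmas

The first lemma is a standard approximation argument, as in [18].

**Lemma 3.** *For a suitable $B(d)$, the quantity $E_\theta(f)$ is non-decreasing in $\theta$. It vanishes for $\theta\le h/2$ if $f$ is a trap of volume $h^d$ or lies in the unit ball of the RKHS of $k^h_{\rm SE}$. It is $O(\theta^\alpha)$ on $\mathcal C^\alpha$.*

*Proof.* Monotonicity follows by convolving $\varphi$ with a Gaussian.

A function $g$ in the RKHS of $k_{\rm SE}^h$ equals $\psi_h*\varphi_0$ with $\|\varphi_0\|_{L^2}\le Ch^{d/2}\|g\|_h$. Thus $g=\psi_{h/2}*\varphi$ with $\varphi=\psi_{\sqrt3h/2}*\varphi_0$, and Cauchy–Schwarz gives $\|\varphi\|_\infty\le C\|g\|_h$. For a trap, apply this to each summand.

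For $f\in\mathcal C^\alpha$, take $\chi$ whose Fourier transform is smooth, compactly supported and equal to $1$ near the origin. Put $\chi_\theta=\theta^{-d}\chi(\cdot/\theta)$. Taylor's theorem gives $\|f-f*\chi_\theta\|_\infty=O(\theta^\alpha)$. Moreover $\chi=\psi_1*\tilde\chi$ for a Schwartz function $\tilde\chi$, so $f*\chi_\theta=\psi_\theta*\varphi$ with $\|\varphi\|_\infty\le\|\tilde\chi\|_{L^1}$. ∎

To treat both kernels together, put $q=0$ for $k_{\rm SE}$ and $q=\frac25$ for $k_{\rm Mat}$, and let $p=2+dq$.

A *class* consists of the rounds between consecutive restarts with $\vartheta\le\theta_t<2\vartheta$ and $\rho\le\rho_t<2\rho$. Here $\rho$ and the entries of $\vartheta$ are powers of $\frac12$. Under (R2), the number of classes is $\lesssim1$.

**Lemma 4.** *A box with sides $\rho^q\vartheta^{(i)}$ contains $\lesssim\rho^{-2}$ queries of a class. Hence the whole class has $\lesssim N(\vartheta)\rho^{-p}$ rounds.*

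*Proof.* By (F2) and (2), the variance under $\theta_t$ is at most $2^d$ times the variance under $\vartheta$. Deleting data increases variance. So by (F1), the $k^\vartheta$ Gram matrix $K$ of any $n$ queries of the class satisfies
$$\log\det(I+K)\ge2^{-d-1}n\rho^2.$$
For $k_{\rm SE}$ and queries in the box, the left side is $O(\ell^{d+1})$.

For $k_{\rm Mat}$, split the box into $O(1)$ boxes with sides $c_1\rho^{2/5}\vartheta^{(i)}$, and rescale so that $\vartheta=1$. The RKHS is the Sobolev space of order $(5+d)/2$, which embeds in $C^{5/2}$. By second-order Taylor expansion, the features $k(\cdot,x)$ of one small box lie within $Cc_1^{5/2}\rho$ of a subspace of dimension $\binom{d+2}2$. Splitting $K$ along this subspace and its complement gives
$$\log\det(I+K)\le\tbinom{d+2}{2}\log(1+n)+Cc_1^5n\rho^2.$$
For a small constant $c_1$, the last term is absorbed. ∎

Given $\theta\le1$ and $v>0$, put
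$$M(a)=N(\theta)\,a^{-dq}\max\{v,\,a^q\theta^{(1)}\}.$$
Up to a constant, this is the number of boxes with sides $a^q\theta^{(i)}$ needed to cover the strip $\{x^{(1)}\le v\}$.

**Lemma 5.** *Let $v\le v'\le\frac12$, $Z=[v',2v']\times[0,1]^{d-1}$ and $0<a\le v^{5/2}$. Suppose that a design has at most $T$ points, of which at most $n'$ lie outside the strip. Then some $z\in Z$ has*
$$\sigma^{-2}(z)\le Ca^{-2}+C\,\frac{T(v/v')^2+n'/v^2}{M(a)}.$$

*Proof.* Put $l=a^q\theta$ and $y^{(i)}=(x^{(i)}-z^{(i)})/l^{(i)}$. Define
$$g_z(x)=\frac{x^{(1)}}{z^{(1)}}e^{-|y|^2/2}=e^{-|y|^2/2}+\frac{l^{(1)}}{z^{(1)}}\,y^{(1)}e^{-|y|^2/2}.$$
Then $g_z(z)=1$. We claim that $\|g_z\|_\theta\le C/a$.

For $k_{\rm SE}$, both $e^{-|y|^2/2}$ and $y^{(1)}e^{-|y|^2/2}$ have norm $1$, and $l^{(1)}/z^{(1)}\le1/v\le1/a$. For $k_{\rm Mat}$, Sobolev scaling bounds both norms by $C(a^q)^{-5/2}=C/a$, and $l^{(1)}\le v\le z^{(1)}$. This proves the claim.

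The factor $x^{(1)}/z^{(1)}$ is at most $v/v'$ in the strip and at most $1/v$ elsewhere. For every $x$, the average of $e^{-|y|^2}$ over $z\in Z$ is at most
$$C\min\{1,l^{(1)}/v'\}\prod_{i\ge2}l^{(i)}\le C/M(a).$$
Apply (2) to $g_z$ and average over $z$. ∎

The next lemma is the usual change-of-measure argument.

**Lemma 6.** *Let $f_0$ be as in Theorem 1, with $c\le\frac14$. Let $T^{-1/2}\le\Delta\le\frac12$ and $u=\Delta^{1/D}/4$. Suppose that under $f_0$, with probability at least $\frac34$, at most $n$ of the first $T/2$ queries have $x^{(1)}\ge u$. If*
$$h\le u/\ell\quad\text{and}\quad n\Delta^2h^d\le u/\ell,$$
*then $\mathbb ER_T(f_0+\Delta k_{\rm SE}^h(\cdot,z))\ge\Delta T/40$ for some $z\in\mathcal X$.*

*Proof.* Put $L_z=\Delta^2\sum_{t\le T/2}k^h_{\rm SE}(x_t,z)^2$, and average over $z\in[2u,3u]\times[0,1]^{d-1}$. On the given event, the average is at most $Cn\Delta^2h^d/u+Te^{-\ell^2}=o(1)$. Hence for some $z$, the event $\{L_z\le\frac1{16}\}$ has probability at least $\frac23$ under $f_0$.

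Consider the environment in which the peak is present only while the running sum in $L_z$, including the current query, is at most $\frac1{16}$. It gives this event the same probability as the trap does. Over the first $T/2$ rounds, the Kullback–Leibler divergence between $f_0$ and this environment is at most $\frac1{32}$. By Pinsker's inequality, the event has probability at least $\frac23-\frac18>\frac12$ under the trap.

On the event, at most $1/(4\Delta^2)\le T/4$ of these rounds have $k^h_{\rm SE}(x_t,z)\ge\frac12$. In the others, the trap has value at most $\Delta/2$, while its value at $z$ is at least $3\Delta/4$. The expected regret is thus at least $\frac12(\lfloor T/2\rfloor-T/4)\Delta/4$. ∎

### A.3 Properties of expected improvement

The following lemma combines the arguments of [5, Lemma 8] and [1, Lemma 10].

**Lemma 7.** *For every constant $A'>0$ and all $x$,*
$$\mu_{t-1}(x)+A'\nu_t\sigma_{t-1}(x)\le\mu_{t-1}(x_t)+\Big(\frac{A'\tau(0)}{\tau(-A')}+\sqrt\ell\Big)\nu_t\rho_t.$$

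*Proof.* If the left side exceeds $\mu^+$, comparing EI at $x$ and $x_t$ gives $\sigma_{t-1}(x)\tau(-A')\le\rho_t\tau(0)$. In either case, the left side is at most $\mu^++A'\nu_t\rho_t\,\tau(0)/\tau(-A')$.

Write $\mu^+-\mu_{t-1}(x_t)=z\nu_t\rho_t$. Comparing $x_t$ with a maximiser of $\mu_{t-1}$ gives $T^{-1/2}\phi(0)\le\rho_t\tau(-z)\le\phi(z)$. Therefore $z\le\sqrt\ell$. ∎

On the event in (R3), taking $A'=A+1$ yields
$$f(x)+\nu_t\sigma_{t-1}(x)\le f(x_t)+\kappa\nu_t\rho_t\quad\text{for all }t,x,\qquad\kappa=O(\sqrt\ell). \tag{3}$$
Theorem 1 uses no other property of EI. It therefore also holds for GP-UCB whenever the multiplier is twice a valid confidence width $\nu_t$.

### A.4 Proofs of the main results

**Proof of Theorem 1.** Choose
$$\eta=\min\Big\{\frac\delta{6p},\frac{1-m}3\Big\},\qquad D\ge\max\Big\{\frac4\eta,\frac{5p}{\delta_0},\frac{2d}\delta\Big\}.$$
The norm of $f_0$ in the RKHS of $k^1_{\rm SE}$ is at most $c\sqrt{D!}$, so $f_0\in\frac12\mathcal S$ for small $c$. Its maximum is $0$, and $-f_0(x)$ is within constant factors of $(x^{(1)})^D$. Put
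$$v=T^{(m-1+\eta)/D},\qquad v'=T^{(m-1+2\eta)/D}.$$
Then $v\ge T^{-1/D}$, $v^{5/2}\ge T^{-\delta_0/(2p)}$ and $v'\to0$.

Run the ratchet on $f_0$. By (R3) and Markov's inequality, with probability at least $0.8$ both (3) and $R_T\le T^{m+o(1)}$ hold. Steps 1 and 2 take place on this event.

*Step 1: some late round has a small value of $N(\theta_t)\nu_t^p$.* At most $n'=T^{1-\eta+o(1)}$ queries lie outside the strip $\{x^{(1)}\le v\}$. So at least $T/4$ rounds of the second half query the strip, and $\gtrsim T$ of them belong to one class $(\vartheta,\rho)$. Fix such a round $t$, and define $M(\cdot)$ using $\theta_t$. Lemma 4 gives
$$T\lesssim\rho^{-2}M(\rho). \tag{4}$$
In particular, $\rho^p\lesssim N(\theta_t)/T\le T^{-\delta_0}$.

Let $S=\max_Z\sigma_{t-1}$, with $Z$ as in Lemma 5, and put $\zeta=2\eta/D$. We have $T(v/v')^2=T^{1-\zeta}$ and $n'/v^2\le T^{1-\eta/2+o(1)}\le T^{1-\zeta}$. Lemma 5 therefore gives
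$$S^{-2}\le Ca^{-2}+CT^{1-\zeta}/M(a)\qquad\text{for all }a\le v^{5/2}. \tag{5}$$

We use (5) twice. First take $a=\ell\rho$, which is admissible by the bound on $\rho$. Since $M(\ell\rho)\ge\ell^{-dq}M(\rho)$, inequality (4) shows that the second term of (5) is $\lesssim T^{-\zeta}\rho^{-2}$. Hence $S\ge\ell\rho/C\ge2\kappa\rho_t$. Applying (3) at the point $z\in Z$ that attains $S$ gives
$$\nu_tS\le2\big(f_0(x_t)-f_0(z)\big)\le CT^{m-1+2\eta}.$$

Next take $a=(vN(\theta_t)/T)^{1/p}$, which is admissible by (R2). Here $M(a)\ge Ta^2$, so (5) gives $S\ge a/C$. Combining the two bounds, and using $1/v\le T^\eta$,
$$N(\theta_t)\nu_t^p\le CT^{1+p(m-1)+3p\eta}. \tag{6}$$

*Step 2: the first half has few deep queries.* By (R1), inequality (6) holds for every round $s\le T/2$, with a larger constant. Let $u=\Delta^{1/D}/4$. If $x_s^{(1)}\ge u$, then (3) at $x=0$ gives $\nu_s\rho_s\gtrsim\Delta$. By Lemma 4, the class of such a round has $\lesssim N(\theta_s)\nu_s^p\Delta^{-p}$ members. Summing over classes, the number of such rounds is
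$$\lesssim T^{1+3p\eta}\,(T^{m-1}/\Delta)^p.$$
Since $\Delta\ge T^{m-1}$ and $p\ge2$, this number is at most $n=T^{2m-1+4p\eta}\Delta^{-2}$.

*Step 3: hiding the peak.* We have $u\ge T^{-1/D}/4$ and $h\le T^{-\delta/d}\le T^{-2/D}$, so $h\le u/\ell$. Also
$$n\Delta^2h^d/u\le4T^{5p\eta-\delta}\le1/\ell.$$
Lemma 6 now proves the claim for ratchets.

For an arbitrary strategy, take $D\ge2d/\delta$. Markov's inequality alone supplies the hypothesis of Lemma 6 with $n=T^{m+o(1)}/\Delta$. If $h^d\le T^{-m-\delta}/\Delta$, then $h\le T^{-\delta/d}$ and $n\Delta^2h^d/u\le T^{-\delta/2+o(1)}$, so the lemma applies again. ∎

**Proof of Theorem 2(a).** Work on the event of Lemma 2, and define the optimism gap
$$G_t=f^*-\max_x\big(\mu_{t-1}(x)+\nu\sigma_{t-1}(x)\big).$$
If $x_t\in Q$, Lemmas 2 and 7 give
$$r_t\le G_t+E+\Big(C\sqrt\ell\,\nu+E\sqrt{n_{t-1}(Q^+)}\Big)\rho_t. \tag{7}$$
By (F1) and Cauchy–Schwarz, any set $I$ of rounds whose queries lie in one cell satisfies
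$$\sum_{s\in I}\rho_s\le C\ell^d\sqrt{|I|}. \tag{8}$$

We first bound $G_t$. Let $P_t$ be the largest number of queries in any one cell before round $t$. If $E\sqrt{VP_t}\le\nu/2$, then Lemma 2 at a maximiser of $f$ gives $G_t\le E$.

Otherwise, let $P$ be the power of two with $P\le P_t<2P$, so that $\nu\le CE\sqrt{VP}$. Consider the first cell to receive $P$ queries, and let $I$ be those $P$ rounds. Every $s\in I$ has $s<t$ and $P_s<P$. Using Lemma 2, the inequality $\sigma_{t-1}(x_s)\le\rho_s$ and then (7),
$$G_t\le f^*-\mu_{t-1}(x_s)\le r_s+E+CE\sqrt{VP}\,\rho_s\le G_s+2E+CE\sqrt{\ell VP}\,\rho_s.$$
Averaging over $I$ and using (8) gives
$$G_t\le\max_{s:\,P_s<P}G_s+C\ell^{2d+1/2}E.$$
Induction over the $O(\ell)$ values of $P$ yields $G_t\le C\ell^{2d+3/2}E$ for all $t$.

Now sum (7) cell by cell, using (8). Cauchy–Schwarz gives
$$\sum_Q\sqrt{n_n(Q)}\le\sqrt{n\theta^{-d}},\qquad\sum_Q\sqrt{n_n(Q)\,n_n(Q^+)}\le n\sqrt V.$$
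Therefore $R_n\le C\ell^{4d+1/2}\sqrt{n\theta^{-d}}+C\ell^{2d+3/2}nE$, which implies the claim. ∎

**Proof of Theorem 2(b).** Each block is a fresh run. So with probability at least $1-1/T$, part (a) holds in every block, and the first $n$ noise terms of every block sum to at most $\Lambda\sqrt n$ in absolute value, for all $n$. Work on this event. Step 4 of the algorithm is executed only when $n\ge T^m/a_j\ge a_j^{-2}$, so $b\le f^*$ throughout.

Fix $\theta\le\frac12$ and put $a=T^{-m}\theta^{-d}+E_\theta(f)$. Let $j^*\ge1$ be the least index with $a_{j^*}\ge a$, so that $a_{j^*}\le2^da$. If $j^*>J$, then $a>2^{-d}$ and the claim follows from $R_T\le2T$. Assume $j^*\le J$.

For $j\ge j^*$ we have $2^{-j}\le\theta$, and hence $E_{2^{-j}}(f)\le a_j$. Also $\sqrt{n2^{jd}}\le(T^m+na_j)/2$. By part (a), in such a block both the regret and $nf^*-Y$ are at most
$$2\Lambda(T^m+na_j). \tag{9}$$
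These blocks therefore never fail, and once the index has reached $j^*$ it never exceeds it. There are three kinds of block.

- If $j>j^*$, step 4 ensures $na_j\le2T^m$. By (9), the regret is at most $6\Lambda T^m$.
- If $j=j^*$, the regret is bounded by (9).
- If $j<j^*$, step 4 has already been executed at $j^*$, so (9) gives $b\ge f^*-5\Lambda a_{j^*}$. The block had not failed before its last round. Its regret is thus at most $2+3\Lambda T^m+7\Lambda na_{j^*}$.

Summing over at most $2J$ blocks gives $R_T\le12J\Lambda T^m+7\Lambda Ta_{j^*}$. ∎

**Proof of Corollary 1.** For the frozen strategy, take $j=\lceil(2m-1)\log_2T/d\rceil+1$. It satisfies (R1) and (R2), and it satisfies (R3) by Lemma 2. Theorem 2(a) and Lemma 3 show that it has exponent $m$ and give the upper bounds in the first row.

Algorithm 1 has exponent $m$ by Theorem 2(b) with $\theta=\frac12$. The choices $\theta=T^{-\beta/d}/2$ and $\theta=T^{-m/(\alpha+d)}$ give the upper bounds in the second row.

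For the lower bounds, apply Theorem 1 with small $\delta$. For traps, take $h^d=T^{-\beta}$, with $\Delta=\frac12$ for ratchets and $\Delta=T^{\beta-m-\delta}$ in general. For $\mathcal C^\alpha$, take $\Delta=c'h^\alpha$, with $c$ and $c'$ small enough that the trap lies in $\mathcal C^\alpha$. Choose $h^d=T^{1-2m-\delta}$ for ratchets and $h^{d+\alpha}=T^{-m-\delta}$ in general. The stated ranges of $\beta$ and $\alpha$ ensure $\Delta\ge T^{m-1}$. Finally let $\delta\to0$. ∎

**Proof of Proposition 1.** Condition (R2) is immediate.

For (R1), Lemma 4 shows that only $\lesssim N(\theta^L)$ rounds have variance at or above the threshold, and this is $o(T)$. Every five consecutive rounds without such a query trigger a reduction. After $O(\ell)$ reductions, $\theta^U=\theta^L$. Hence $\theta_t=\theta^L$ for all $t>T/2$. Shortening length-scales enlarges the rescaled cube, so $\gamma_t^\theta$ increases with $t$ and as $\theta$ decreases. This gives (R1).

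For (R3), let $f\in\mathcal S$. Its norm at length-scale $1$ is bounded for either kernel, because the Gaussian spectral density is at most a constant times the Matérn one. By (F2), $\|f\|^2_{\theta_t}\le CN(\theta_t)$. So the first error term in (1) is at most $C\sqrt{N(\theta_t)}\,\sigma_{t-1}(x)$.

Apply (F3) to each of the $O(\ell^d)$ dyadic vectors $\vartheta$. If $\vartheta\le\theta_t<2\vartheta$, then $\|H\|_\vartheta^2\le2^d\|H\|^2_{\theta_t}$ by (F2), and $\gamma_{t-1}^\vartheta\le2^d\gamma_{t-1}^{\theta_t}$ by subadditivity. The noise term in (1) is therefore at most $C(\gamma^{\theta_t}_{t-1}+\ell)^{1/2}\sigma_{t-1}(x)$, however $\theta_t$ was estimated. ∎
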